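\documentclass[a4paper,twoside]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\CO}{C(\bar\Omega)}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bV}{\mathbf{V}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\diag}{diag}

\title{Emulation of reaction-diffusion systems by time averages of a cubic equation with a fixed number of time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

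\begin{document}
\maketitle

\begin{abstract}
A scalar reaction-diffusion equation with a given dissipative cubic nonlinearity and a linear Pyragas feedback with $m$ constant delays is studied under Neumann conditions in dimension at most three. It is proved that one value of $m$ suffices to emulate every autonomous reaction-diffusion system with positive diagonal diffusion, whatever the number of species and the accuracy. For suitable delays, weights and prepared histories, a short moving time average of the state stays close, for all times, to the first component of an approximate solution of the system. The residual of this approximate solution is arbitrarily small on a prescribed bounded range of values. One controller serves a given compact set of initial data, and small perturbations of controller and history are allowed. Attractors, Turing patterns and periodic targets are discussed as examples. The constant $m$ is very large.
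\end{abstract}

\section{Introduction}\label{S1}

This paper asks how much dynamics a Pyragas type controller with a fixed number of time delays can create. The model is the scalar equation
\begin{equation}\label{E1.1}
\partial_t y(x,t)-\Delta y(x,t)+R(y(x,t))=\sum_{i=1}^m\kappa_i\,\big(y(x,t-s_i)-y(x,t)\big)
\end{equation}
with homogeneous Neumann conditions on a bounded Lipschitz domain $\Omega\subset\R^d$, $d\le3$. As in the Schl\"ogl or Nagumo model, $R$ is a given cubic polynomial with positive leading coefficient. The only free parameters of the equation are the $2m$ numbers $u=(s,\kappa)$.

Feedback of this form goes back to Pyragas \cite{Pyragas}. Casas, Mateos and Tr\"oltzsch \cite{CMT19} proposed to keep $m$ fixed, as a device may require, and to optimize $u$ so that the state approximates a desired pattern. They derived first-order optimality conditions. A second-order analysis of delay optimization is given in \cite{KT}, and kernels and measures are optimized in \cite{NST,CMT18}. In the computations of \cite{CMT19}, a few delays generate oscillatory patterns that appear to outlast the optimization horizon. Optimality conditions, however, do not tell which behavior is attainable, or for how long. One might expect that more complicated dynamics needs more delays.

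We show that this is not so for the moving average
\[
(M_\ell y)(x,t)=\frac1\ell\int_{t-\ell}^ty(x,t')\,dt'.
\]
Our target is an entire reaction-diffusion system
\begin{equation}\label{E1.2}
\partial_tU-D\Delta U=F(U),\qquad U(x,t)\in\R^n,
\end{equation}
with Neumann conditions, a positive diagonal matrix $D$, a continuous $F$, and a compact set of initial data. The main result, Theorem \ref{T5.3}, provides an \emph{absolute constant} $m$ with the following property. For every such system and every $\varepsilon>0$, there is an open set of controllers with $m$ delays for which
\[
\sup_{x\in\Omega,\ t\ge0}|M_\ell y(x,t)-U_1(x,t)|\le\varepsilon .
\]
Here $\ell$ is small, the history of $y$ encodes the initial datum of $U$, and $U$ solves \eqref{E1.2} up to a residual of size $\varepsilon$ wherever its values lie in a prescribed bounded set. Neither time nor space is rescaled. In this sense, one finite-parameter family of scalar equations contains the dynamics of all the systems \eqref{E1.2}.

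The result has three limitations. First, the history has to be prepared, although an open set of histories is admissible and the history interval may be arbitrarily short. Second, $y$ itself carries a fast oscillation of large amplitude, so that we obtain no bound for the tracking functional of \cite{CMT19}. The averaging cannot be omitted; see Remark \ref{R2}. Third, $m$ and the weights are huge. The theorem describes what the model can do in principle and is not a design method.

Let us relate it to earlier work. Faria and Magalh\~aes \cite{FM} and Rybakowski \cite{Ryb} realize finite-dimensional vector fields, or their jets, in delay equations. There the nonlinearity is designed, and the number of delays grows with the dimension. Pol\'a\v{c}ik \cite{Pol} and Vakulenko \cite{Vak} obtain realizations in parabolic equations and networks by choosing functions or unboundedly many parameters. These results concern invariant manifolds, so their notion of realization is finer than ours, but their targets are finite-dimensional. A single node with delay loops can emulate a neural network by time multiplexing \cite{App,Ste}. This uses external time-dependent modulation, and in \cite{Ste} a fully connected layer of $N$ nodes takes $2N-1$ loops. Fixed differential equations whose solutions approximate arbitrary functions were found by Boshernitzan \cite{Bos} and by Bournez and Pouly \cite{BP}. Recently, Cotler and Rubinfien \cite{CR} designed a multi-species reaction-diffusion system that simulates Turing machines. We know of no earlier universality theorem for reaction-diffusion dynamics in which the nonlinearity is prescribed and only boundedly many constants of a linear feedback are free.

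Several ideas of the proof are borrowed. Lemma \ref{L3.1} adapts the combination of sharp peaks and Kronecker's theorem from \cite{Bos}. Theorem \ref{T3.2} uses time multiplexing and the clocked iteration of maps, cf.\ \cite{Bra}. The slow-fast reductions in Lemma \ref{L4.1} are in the spirit of \cite{Vak}. The main new step is Theorem \ref{T4.2}, where the harmonics of one self-sustained oscillation supply the modulation that a constant feedback lacks.

The plan is as follows. Section \ref{S2} contains the assumptions and the notion of approximation. In Section \ref{S3}, a time-stepping scheme for \eqref{E1.2} is executed by a cubic system with three delays whose size does not depend on $n$. Section \ref{S4} reduces this system to amplitude equations of \eqref{E1.1} with a fixed set of frequencies. The controller is constructed in Section \ref{S5}, and Section \ref{S6} gives examples.

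\section{Setting of the approximation problem}\label{S2}

We fix $b>0$ and put $Q^-=\Omega\times(-b,0)$. The data are subject to the following assumptions.
\begin{itemize}
\item[(A1)] $\Omega\subset\R^d$, $d\le3$, is a bounded Lipschitz domain.
\item[(A2)] $R$ is a real polynomial of degree three with positive leading coefficient.
\item[(A3)] $n\ge1$, $D=\diag(D_1,\dots,D_n)$ with $D_j>0$, the map $F:\R^n\to\R^n$ is continuous, and $\I\subset\CO^n$ is compact.
\end{itemize}
For $u=(s,\kappa)\in[0,b]^m\times\R^m$ and a history $y_0\in C(\bar Q^-)$, equation \eqref{E1.1} has a unique continuous solution on $\bar\Omega\times[-b,\infty)$; see \cite[Th.~2.2]{CMT18}.

The Laplacian always carries Neumann conditions, and solutions are mild solutions. We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the supremum norm over all free variables. Given $\varepsilon,r>0$, an \emph{$(\varepsilon,r)$-solution} of \eqref{E1.2} is a bounded continuous function $U$ on $\bar\Omega\times[0,\infty)$ such that
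\begin{equation}\label{E2.1}
\partial_tU-D\Delta U=F(U)+e,\qquad e\in L^\infty,\qquad |e|\le\varepsilon\ \text{ a.e.\ on }\{|U|\le r\}.
\end{equation}

We use the following facts on $H_t=e^{t\Delta}$ under (A1); see \cite[Ch.~2]{Dav} and \cite{Nit}. The semigroup is positive, preserves constants, and is strongly continuous on $\CO$. For $0<t\le1$, it maps $L^2(\Omega)$ into $\CO$ with norm at most $Ct^{-d/4}$. Hence, with $\alpha=7/8$,
\begin{equation}\label{E2.2}
\|v\|\le C\|(1-\Delta)^\alpha v\|_{L^2(\Omega)}.
\end{equation}
It follows that the operators $H_t:L^2(\Omega)\to\CO$ are compact, depend norm-continuously on $t>0$, and decay exponentially on functions of mean zero.

Put $\Lo=\partial_t-\Delta$. For $T<\infty$, let $\Y(T)$ consist of the bounded continuous vector functions $V$ on $\bar\Omega\times(-\infty,T]$ with $\Lo V\in L^\infty$. A function belongs to $\Y(\infty)$ if it belongs to every $\Y(T)$. We call a family of functions \emph{tame} if it is uniformly bounded and has a common modulus of continuity in $(x,t)$. The final time may vary within the family.

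\begin{lemma}\label{L2.1}
(i) A family in which $V\in\Y(T)$ and $\Lo V$ are uniformly bounded is tame. If $V(t)$ has mean zero for all $t$, then $\|V\|\le C\|\Lo V\|$.

(ii) Let $\mathsf M$ be a matrix whose eigenvalues have positive real parts, and let $Z\in\Y(T)$ satisfy $\Lo Z=\lambda(g-\mathsf MZ)$ with $\lambda>0$. Then $\|Z\|\le C_{\mathsf M}\|g\|$. If $g=g_1+g_2$ and $g_1$ ranges over a tame family, then
\[
\|Z-\mathsf M^{-1}g_1\|\le C_{\mathsf M}\|g_2\|+o(1)\quad\text{uniformly as }\lambda\to\infty .
\]
\end{lemma}

\begin{proof}
We have $V(t)=\int_0^\infty e^{-s}H_s(\Lo V+V)(t-s)\,ds$. The kernel is Bochner integrable with values in the compact operators from $L^2(\Omega)$ to $\CO$. This gives a compact range in $\CO$ and, by continuity of translations in $L^1$, a modulus of continuity in time. In the case of mean zero, we use $V(t)=\int_0^\infty H_s\Lo V(t-s)\,ds$. Part (ii) follows from
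\[
Z(t)=\int_0^\infty e^{-s\mathsf M}H_{s/\lambda}\,g(t-s/\lambda)\,ds,
\]
because $H_t$ tends to the identity uniformly on compact subsets of $\CO$ as $t\to0$.
\end{proof}

The proof of the main theorem passes through several auxiliary problems. We write $V_\sigma(t)=V(t-\sigma)$. A \emph{system} consists of
\begin{itemize}
\item an equation $\Lo V=f(V,V_{\sigma_1},V_{\sigma_2},V_{\sigma_3})$ for a function $V$ with values in a finite-dimensional space, where $f$ is a polynomial map and $\sigma_i>0$;
\item a linear functional $\out$ on that space, the \emph{output};
\item for every $U_0\in\I$ a history $V^0\in\Y(0)$, such that the families $\{V^0\}$ and $\{\Lo V^0\}$ are tame.
\end{itemize}
A \emph{$\delta$-solution} belonging to $U_0$ is a function $V\in\Y(T)$, $0\le T\le\infty$, that equals $V^0$ for $t\le0$ and satisfies the equation on $(0,T)$ up to a residual of norm at most $\delta$. The system is \emph{bounded} if, for some $\delta>0$, all its $\delta$-solutions have a common bound. All estimates below are uniform in $T$ and $U_0$.

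\section{Time discretization}\label{S3}

We first need a stable generator of periodic signals whose dimension does not depend on the signal.

\begin{lemma}\label{L3.1}
For every $q\in\mathbb N$ there is $N_q\in\mathbb N$ with the following property. Assume (A1), let $g:\R\to\R^q$ be continuous and periodic, and let $\rho>0$. Then there exist a polynomial vector field $G$ of degree at most three on $\R^{N_q}$, a point $Z^0$, an affine map $\gamma:\R^{N_q}\to\R^q$ and $\delta>0$ such that the solutions of
\[
\Lo Z=G(Z)+e,\qquad Z(0)=Z^0,\qquad\|e\|\le\delta,
\]
are global and uniformly bounded. For each of them there is a Lipschitz function $\varphi$ with $\varphi(0)=0$, $|\varphi'-1|\le\rho$ and $\|\gamma(Z(t))-g(\varphi(t))\|\le\rho$ for all $t\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: The ordinary differential equation.} In this step we may assume that the period is $2\pi$. A \emph{cascade of length $k$} is a system in $\mathbb C^{k+1}$ of the form
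\[
\dot Z_0=(1+\ii-|Z_0|^2)Z_0,\qquad \dot Z_j=-l_jZ_j+l_j'\,l_j''\quad(1\le j\le k).
\]
Here $l_j,l_j',l_j''$ are complex-valued real-affine functions of $Z_0,\dots,Z_{j-1}$. Starting from $Z_0=e^{\ii t}$, we require that $\re l_j$ have positive mean along the periodic solution of the preceding equations. Then the $j$-th equation has a unique periodic solution. The monodromy matrix of the resulting periodic orbit is block triangular. It has the simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc.

Let $\mathcal G_k$ be the uniform closure of the set of all real-affine functions of such periodic solutions. Call a family of periodic functions \emph{available} if it is contained in a single $\mathcal G_k$. Let $f_1,f_2,f_3$ range over available families. By joining cascades with a common $Z_0$, we see that their real-affine combinations form an available family. So do the periodic solutions of $\dot Z=-f_1Z+f_2f_3$, where $\re f_1$ has positive mean, since they depend continuously on the coefficients. Passing to uniform limits, we obtain two more operations that preserve availability.

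(a) We may form $f_2f_3/f_1$ if $f_1>0$. To see this, let $\lambda\to\infty$ in the equation $\dot Z=\lambda(f_2f_3-f_1Z)$.

(b) We may form $E(t)=\exp(\ii\int_0^tf_1)$ if $f_1$ is real and has integer mean. Indeed, as $\eta\downarrow0$, the periodic solution of $\dot Z=(\ii f_1-\eta)Z+\eta f_2$ tends to $E$ times the mean of $f_2/E$. We take $f_2=1/(2-\cos(t-t_0))$. None of its Fourier coefficients vanishes, so this mean is nonzero for some $t_0$.

Consequently, the family of all functions
\[
f(t)=c\,\frac{1-\varrho^2}{1-2\varrho\cos jt+\varrho^2}\,\cos(\beta\psi(t)),\qquad \psi(t)=\frac1{\xi-\cos(t-1)},
\]
with $c,\beta\in\R$, $j\in\mathbb N$, $0<\varrho<1$ and $\xi>1$, is available. Here (b) is applied to $f_1=j$ and $f_1=\beta\psi'$.

Let $g$ be scalar, $c=\|g\|$, and $t_l=2\pi l/j$ for $0\le l<j$. The numbers $\cos(t_l-1)$ are distinct, because $\pi$ is irrational. We take $\xi$ transcendental over the field that they generate. By uniqueness of partial fractions, the $\psi(t_l)$ are then linearly independent over $\mathbb Q$. Kronecker's theorem yields $\beta$ such that $|c\cos(\beta\psi(t_l))-g(t_l)|\le1/j$ for all $l$.

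On the interval $|t-t_l|\le\pi/j$, the integral of $|f|$ is at most $2\pi c/j$, and the integral of $f$ tends to $(2\pi/j)\,c\cos(\beta\psi(t_l))$ as $\varrho\to1$. Hence $\int_0^t(f-g)$ can be made uniformly small on $[0,2\pi]$. By integration by parts, the periodic solutions of $\dot Z=\lambda(f-Z)$ then approximate that of $\dot Z=\lambda(g-Z)$, which tends to $g$ as $\lambda\to\infty$. Thus all continuous periodic functions lie in one $\mathcal G_k$.

Joining $q$ cascades, we obtain $G$, $\gamma$ and a periodic solution $\zeta$, with multipliers as above, such that $|\gamma(\zeta)-g|\le\rho/2$.

\emph{Step 2: Diffusion and residual.} The linearization of $\Lo Z=G(Z)$ along $\zeta(t_0+\cdot)$ has the solution operator $H_t\Psi(t)$, where $\Psi$ is the fundamental matrix of the linearized ordinary equation. Therefore there are $t_*\ge1$ and $C$, independent of $t_0$, such that every $v\in\CO^{N_q}$ satisfies
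\[
\|H_{t_*}\Psi(t_*)v-l\,\zeta'(t_0+t_*)\|\le\tfrac14\|v\|\quad\text{for some }l\in\R,\ |l|\le C\|v\|.
\]
Suppose that $\|Z(t)-\zeta(t_0)\|\le\varrho$, where $\varrho$ is small and $\delta\le\varrho^2$. Gronwall's inequality gives $\|Z(t+s)-\zeta(t_0+s)\|\le C\varrho$ for $0\le s\le t_*$, and
\[
\|Z(t+t_*)-\zeta(t_0+t_*+l)\|\le\varrho/4+C\varrho^2\le\varrho,\qquad|l|\le C\varrho .
\]
Starting from $Z^0=\zeta(0)$, this defines phases $\varphi(jt_*)$ inductively. We interpolate them linearly and take $\varrho$ small.
\end{proof}

The next theorem removes the dependence on $n$, $D$ and $F$ from the size of the problem.

\begin{theorem}\label{T3.2}
There is an absolute constant $N$ with the following property. Assume (A1) and (A3), and let $\varepsilon,r,b>0$. Then there exist a bounded system in $\R^N$ of degree at most three, a number $\nu\ge1$ with $\sigma_i/\nu<b$ for $i=1,2,3$, and $\delta>0$, such that the following holds. For every $\delta$-solution $V\in\Y(\infty)$ belonging to $U_0\in\I$, there is an $(\varepsilon,r)$-solution $U$ of \eqref{E1.2} with
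\[
U(0)=U_0,\qquad\|\out V(\nu t)-U_1(t)\|\le\varepsilon\quad\forall t\ge0 .
\]
\end{theorem}

\begin{proof}
The parameters $\tau,a_2,a_1,\eta,\rho,\delta$ below are chosen small in this order.

\emph{Step 1: The scheme.} Take $r'>r$ such that $\I\subset\mathcal B:=\{W\in\CO^n:\|W\|\le r'\}$. By the Weierstrass theorem, there is a polynomial map $\tilde F$ such that $|\tilde F-F|\le\varepsilon/2$ on $[-r,r]^n$, and $\xi_j\tilde F_j(\xi)<0$ whenever $|\xi_j|=|\xi|=r'$. For small $\tau\in(0,b)$, the map $\mathrm{id}+\tau\tilde F$ sends $[-r',r']^n$ into its interior. Hence
\[
\Phi(W)=(\mathrm{id}+\tau\tilde F)(e^{\tau D\Delta}W)
\]
satisfies $\|\Phi(W)\|\le r'-\epsilon_1$ on $\mathcal B$ for some $\epsilon_1\in(0,\tau^2]$.

\emph{Step 2: A recursion with three components.} We evaluate $\Phi$ by a recursion
\begin{equation}\label{E3.1}
\bv_i=f_i(H_{a_1}\bv_{i-1},\,H_{a_1}\bv_{i-2n},\,H_{a_2}\bv_{i-2n}),\qquad\bv_i=(v_i^1,v_i^2,v_i^3)\in\CO^3 .
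\end{equation}
Here $0<a_1<a_2\le\tau/2$, and the $f_i$ are polynomial maps of degree at most two. The steps are grouped into \emph{sweeps} of length $2n$. In the $j$-th step of a sweep, $v_i^1$ is the new content of \emph{cell} $j$, and $v_{i-2n}^1$ is its old content. The component $v^2$ is an \emph{accumulator}, and $v^3$ is the output. Unless stated otherwise,
\[
v_i^1=H_{a_1}v_{i-2n}^1,\qquad v_i^2=H_{a_1}v_{i-1}^2,\qquad v_i^3=H_{a_1}v_{i-1}^3 .
\]
A \emph{cycle} starts with a vector $W\in\mathcal B$ in the cells $1,\dots,n$ and has four parts.
\begin{itemize}
\item[(a)] For $j\le n$, cell $j$ is updated with $H_{a_2}$ instead of $H_{a_1}$ during the first $\lceil\tau D_j/a_2\rceil$ sweeps. In the first sweep, the cells $n+1,\dots,2n$ are set to zero. In its first step, we also put $v_i^2=0$ and $v_i^3=H_{a_1}v_{i-2n}^1$.
\item[(b)] For each $j\le n$, cell $j$ is copied to the accumulator and from there to cell $n+j$.
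\item[(c)] For each monomial $c\,\xi_{j_1}\cdots\xi_{j_k}$ of each $\tau\tilde F_j$, the accumulator is set to $c$, multiplied successively by the cells $n+j_1,\dots,n+j_k$, and added to cell $j$.
\item[(d)] Idle sweeps are appended until the number $I$ of steps satisfies $2a_2I\ge\tau$.
\end{itemize}
Each elementary operation in (b) and (c) takes one sweep and reads its operands through $H_{a_1}$. We extend $f_i$ with period $I$.

If $H_{a_1}$ is replaced by the identity, a cycle turns $W$ into $(\mathrm{id}+\tau\tilde F)(W')$, where $W_j'=H_{a_2\lceil\tau D_j/a_2\rceil}W_j$. As $a_2\to0$, this tends to $\Phi(W)$ uniformly on $\mathcal B$. Now fix $a_2$, and thus $I$. After the first sweep, the cells and the accumulator range over a compact set, and they never use $v^3$. Only finitely many continuous operations follow. Hence the effect of $H_{a_1}$ on the result tends to zero uniformly on $\mathcal B$ as $a_1\to0$.

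We can therefore choose $a_2$, then $a_1\le\tau/I$, and then numbers $\epsilon_0>0$ and $r''\ge r'$, with the following property.
\begin{itemize}
\item[(P)] Suppose that a cycle starts with $W\in\mathcal B$ and that \eqref{E3.1} holds up to errors of norm at most $\epsilon_0$. Then $\|\bv_i\|\le r''$ during the cycle, and each $v_i^3$ is within $\epsilon_1$ of $H_sW_1$ for some $s\le\tau$. The cycle ends within $\epsilon_1$ of $\Phi(W)$, hence in $\mathcal B$.
\end{itemize}

\emph{Step 3: The system.} Put $\sigma_1=2a_2-a_1$, $\sigma_2=4na_2-a_1$ and $\sigma_3=4na_2-a_2$. Let $\chi\ge0$ be continuous, with support in $[-\eta,0]$ and integral $1/\eta$. Consider
\begin{equation}\label{E3.2}
\Lo\bV=\sum_{i\in\mathbb Z}\chi(t-2a_2i)\,\big[f_i(\bV_{\sigma_1},\bV_{\sigma_2},\bV_{\sigma_3})-\bV\big].
\end{equation}
The right-hand side consists of three polynomials of degree at most two in twelve variables. Its $3\cdot91=273$ coefficients form a continuous periodic function $g(t)$. We replace $g(t)$ by $\gamma(Z)$ from Lemma \ref{L3.1} and append the equation for $Z$. This gives an equation of degree at most three in dimension $N=3+N_{273}$. The output is the third component $V^3$ of $\bV$.

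Put $t_i=2a_2i$ for $i\le0$. Let $\psi\in C_c^\infty(0,2a_2)$ satisfy $0\le\psi\le1$, with $\psi=1$ on $[a_1/2,3a_2/2]$. The history is
\[
V^1(t)=\sum_{j=1}^n\psi(t-t_{j-2n})H_{t-t_{j-2n}}U_{0,j},\quad V^2=0,\quad V^3=H_\tau U_{0,1},\quad Z=Z^0 .
\]
It has the required tameness.

Take a $\delta$-solution, and let $\varphi$ be given by Lemma \ref{L3.1}. If $T<\infty$, we first continue $Z$ with zero residual. Put $t_i=\varphi^{-1}(2a_2i)$ and $\bv_i=\bV(t_i)$ for $i\ge0$, and $v_{j-2n}^1=U_{0,j}$ for $1\le j\le n$. No other value with negative index is used in \eqref{E3.1}. We write $o(1)$ for terms that become uniformly small by the choice of $\eta,\rho,\delta$.

As long as $\|\bV\|\le r''+1$, equation \eqref{E3.2} holds with $t_i$ in place of $2a_2i$ and with a residual $o(1)$. Between two pulses, this gives
\[
\bV(t)=H_{t-t_{i-1}}\bv_{i-1}+o(1),\qquad t_{i-1}\le t\le t_i-\eta .
\]
During the pulse $t_i-\eta\le t\le t_i$, the three delayed times equal $t_{i-1}+a_1$, $t_{i-2n}+a_1$ and $t_{i-2n}+a_2$, up to $o(1)$. By norm continuity of $H_t$ and the choice of the history, $f_i(\bV_{\sigma_1},\bV_{\sigma_2},\bV_{\sigma_3})=\hat\bv_i+o(1)$, where $\hat\bv_i$ is the right-hand side of \eqref{E3.1}. Since $\hat\bv_i$ lies in a fixed compact set, variation of constants yields
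\[
\bV(t)=\omega(t)H_{t-t_{i-1}}\bv_{i-1}+(1-\omega(t))\hat\bv_i+o(1),\qquad\omega(t)=\exp\Big(-\int_{-\eta}^{t-t_i}\chi\Big),
\]
during the pulse. As $\omega(t_i)=e^{-1/\eta}$, the recursion \eqref{E3.1} holds up to $\epsilon_0$. By (P) and induction, $\|\bV\|\le r''+o(1)$, so the bound $r''+1$ is never attained. Thus the system is bounded.

Let $W^k$ be the content of the cells $1,\dots,n$ after $k$ cycles, with $W^{-1}=W^0=U_0$. We have shown that $W^k\in\mathcal B$ and $\|W^{k+1}-\Phi(W^k)\|\le\tau^2$. Moreover, for $t_{kI}\le t\le t_{(k+1)I}$, the output $V^3(t)$ is within $2\tau^2$ of a convex combination of functions $H_sW_1^k$ and $H_sW_1^{k-1}$ with $0\le s\le3\tau$.

\emph{Step 4: Return to continuous time.} Put $\nu=2a_2I/\tau\ge1$. Then $\sigma_i/\nu<\tau<b$. Let $T_k=t_{kI}/\nu$ and $\tau_k=T_{k+1}-T_k=\tau(1+O(\rho))$, and define $g_k$ by
\[
W^{k+1}=e^{\tau_kD\Delta}W^k+\tau_kg_k .
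\]
For small $\rho$, we have $\|g_k-\tilde F(e^{\tau D\Delta}W^k)\|\le2\tau$. Let $U$ solve $\partial_tU-D\Delta U=g_k$ on $(T_k,T_{k+1})$ with $U(0)=U_0$. Then
\[
U(T_k)-W^k=\sum_{j<k}\int_{T_j}^{T_{j+1}}\big(e^{(T_k-t)D\Delta}-e^{(T_k-T_{j+1})D\Delta}\big)g_j\,dt .
\]
By \eqref{E2.2} and the spectral gap, $\|\Delta H_sv\|\le Cs^{-1-\alpha}\|v\|$ for all $s>0$. Treating the term $j=k-1$ separately, we obtain
\[
\|U(T_k)-W^k\|\le C\tau+C\tau\int_{\tau/2}^\infty s^{-1-\alpha}\,ds\le C\tau^{1-\alpha},
\]
with $C$ independent of $k$ and $\tau$. So $U$ and $\partial_tU-D\Delta U$ are bounded independently of $\tau$. Since $\I$ is compact, the proof of Lemma \ref{L2.1}(i) shows that all these functions $U$ form a tame family. Hence $g_k-\tilde F(U(t))$ and $V^3(\nu t)-U_1(t)$ tend to zero with $\tau$, uniformly in $k$ and $t\in[T_k,T_{k+1}]$. This proves the theorem.
\end{proof}

\section{Analysis of the amplitude equations}\label{S4}

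From now on, we assume that
\begin{equation}\label{E4.1}
R(y)=y^3+R_1y+R_0 .
\end{equation}
This is no restriction. Under (A2), an affine change of $y$ gives \eqref{E4.1} and preserves the form of \eqref{E1.1}. We apply the same change to all components of $U$ and adjust $F$, $\I$, $r$ and $\varepsilon$.

We say that a class $\A'$ of systems \emph{reproduces} a class $\A$ if the following holds. For every bounded system $\Sigma\in\A$ and every $\delta>0$, there are a bounded system $\Sigma'\in\A'$ with the same delays and a number $\delta'>0$ such that the output of each $\delta'$-solution of $\Sigma'$ is within $\delta$ of the output of a $\delta$-solution of $\Sigma$ with the same $U_0$ and $T$. This relation is transitive.

We shall verify it by a \emph{continuation argument}. We may take $\delta$ so small that all $\delta$-solutions of $\Sigma$ are bounded by some $r_0$. From a $\delta'$-solution of $\Sigma'$, we define a candidate $V$ by an explicit formula. We then estimate on an interval on which $\|V\|\le r_0+1$ and the remaining variables obey specified bounds. Suppose the estimates show that $V$ is a $\delta$-solution there and that the other bounds hold strictly. Then none of the bounds is ever attained. Hence the estimates hold up to $T$, and $\Sigma'$ is bounded.

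Let us introduce the classes that we need. With $N$ from Theorem \ref{T3.2}, put
\[
N'=4N+1,\qquad q=\binom{N'+2}{3},\qquad k_l=10^l\ \ (1\le l\le5q),\qquad K=10^{5q}.
\]
We work with real trigonometric polynomials in an angle $\theta$, equipped with the $L^2$ scalar product. The coefficient of $e^{\ii k\theta}$ in $v$ is denoted by $[v]_k$. Let $E$ be the space of all
\[
v=v_0e_0+\sum_{l=1}^{5q}\big(v_le^{\ii k_l\theta}+\bar v_le^{-\ii k_l\theta}\big),\qquad e_0=1-2\cos2\theta,\quad v_0\in\R,\quad v_l\in\mathbb C .
\]
Let $E_+$ and $E_-$ be its subspaces of cosine and sine polynomials, and let $\Pi_E$ be the orthogonal projection onto $E$. For $i=1,2,3$, let $\Pi_i$ be the projection onto the frequencies $\pm k_l$ with $l\equiv i\pmod5$. The skew operator $\mathsf J$ on $E$ annihilates $e_0$ and multiplies each $v_l$, $l\ge1$, by $\ii$.

A sum of at most four numbers from $\{\pm2,\pm k_1,\pm k_2,\dots\}$ vanishes only if its terms cancel in pairs. Therefore $[v^2]_2=-2v_0^2$ and $[v^3]_{k_l}=3([v^2]_0-|v_l|^2)v_l$ for $v\in E$. We define
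\[
\mathcal N(v)=\Pi_E\Big(5v^3+6[v^2]_2\,v+6\big([v^2]_0-[v^2]_2\big)\,v\cos2\theta-R_0\Big).
\]
This map leaves $E_+$ invariant, and
\begin{equation}\label{E4.2}
[\mathcal N(v)]_{k_l}=\mathsf q(v)v_l-15|v_l|^2v_l,\qquad\mathsf q(v)=15[v^2]_0+6[v^2]_2 .
\end{equation}

Let $\A_0$ be the class of systems in $\R^N$ of degree at most three. Let $\A_1$ be the class of systems in $\R^{N'}$ of the form
\begin{equation}\label{E4.3}
\Lo V=K_0V+\mathcal C(V)+\sum_{i=1}^3K_iV_{\sigma_i},
\end{equation}
with matrices $K_i$ and a homogeneous cubic map $\mathcal C$. The next two classes consist of systems
\begin{equation}\label{E4.4}
\Lo v=\mathsf Wv+\mathcal N(v)+\sum_{i=1}^3\Pi_iv_{\sigma_i},\qquad\out v=v_0 .
\end{equation}
In $\A_2$, the state space is $E_+$ and $\mathsf W$ is any linear operator. In $\A_3$, the state space is $E$ and $\mathsf W=\mathsf S+\omega\mathsf J$, with $\mathsf S$ symmetric and $\omega\in\R$.

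\begin{lemma}\label{L4.1}
The class $\A_3$ reproduces $\A_0$.
\end{lemma}

\begin{proof}
In each step we take $\delta'=\eta$, let $\eta\to0$, and use the continuation argument with a small fixed bound for the variables called $Z$. The new histories are determined by requiring these variables to vanish for $t\le0$.

\emph{Step 1: $\A_1$ reproduces $\A_0$.} Let $\hat f$ be the homogeneous cubic map with $\hat f(1,\cdot)=f$. Consider
\[
\Lo V=\hat f(V^*,V,V^{(1)},V^{(2)},V^{(3)}),\quad\Lo V^{(i)}=\eta^{-1}(V_{\sigma_i}-V^{(i)}),\quad\Lo V^*=V^*-(V^*)^3,
\]
with the old output. The variables $Z^{(i)}=V^{(i)}-V_{\sigma_i}$ and $Z^*=V^*-1$ satisfy
\[
\Lo Z^{(i)}=-\eta^{-1}Z^{(i)}+O(1),\qquad\Lo Z^*=-2Z^*+O(|Z^*|^2+\eta).
\]
By Lemma \ref{L2.1}(ii), they are $O(\eta)$. Hence $V$ solves the given system up to $O(\eta)$.

\emph{Step 2: $\A_2$ reproduces $\A_1$.} Choose linear forms $\lambda_1,\dots,\lambda_q$ on $\R^{N'}$ whose cubes are a basis of the cubic forms. They also span the linear forms. We define $\mathsf B:\R^{N'}\to E_+$ as follows. The coordinate $v_0$ of $\mathsf BV$ is $\out V$, and
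\[
(v_{5j-4},\dots,v_{5j})=(1,1,1,1,2)\,\lambda_j(V),\qquad1\le j\le q .
\]
Let $\mathsf Cv=\sum_{l\ge1}c_lv_l$, with vectors $c_l\in\R^{N'}$ to be chosen. Denote the five vectors of the $j$-th group by $c^1,\dots,c^5$. This group contributes
\begin{align*}
(c^1+c^2+c^3+c^4+2c^5)\,\lambda_j&\quad\text{to }\mathsf{CB},\\
c^i\lambda_j&\quad\text{to }\mathsf C\Pi_i\mathsf B\quad(i=1,2,3),\\
(c^1+c^2+c^3+c^4+8c^5)\,\lambda_j^3&\quad\text{to }\textstyle\sum_lc_lv_l^3 .
\end{align*}
These five combinations of $c^1,\dots,c^5$ can be prescribed independently. We may thus arrange that $\mathsf{CB}=\mathrm{id}$, $\mathsf C\Pi_i\mathsf B=K_i$, and
\[
-15\sum_{l\ge1}c_lv_l^3=\mathcal C(V)-\mathsf q(\mathsf BV)V\qquad\text{for }v=\mathsf BV .
\]
By \eqref{E4.2}, it follows that $\mathsf C\mathcal N(\mathsf BV)=\mathcal C(V)$.

Take $\mathsf W=\mathsf BK_0\mathsf C-\eta^{-1}(\mathrm{id}-\mathsf{BC})$ in \eqref{E4.4}, and put $V=\mathsf Cv$ and $Z=v-\mathsf BV$. Then $\Lo Z=-\eta^{-1}Z+O(1)$, so that $Z=O(\eta)$. Applying $\mathsf C$ to \eqref{E4.4}, we obtain \eqref{E4.3} up to $O(\eta)$. Also $v_0=\out V+O(\eta)$.

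\emph{Step 3: $\A_3$ reproduces $\A_2$.} Let $\mathsf W_+$ be the given operator on $E_+$. The restriction $\mathsf j:E_+\to E_-$ of $\mathsf J$ has kernel $\R e_0$. Hence every operator on $E_+$ that annihilates $e_0$ has the form $\mathsf T^*\mathsf j$ with some $\mathsf T:E_+\to E_-$. Every skew matrix is the difference of a strictly upper triangular matrix and its transpose. So we can choose $\mathsf T$ such that $\mathsf T^*\mathsf j-\mathsf j^*\mathsf T$ is the skew part of $\mathsf W_+$. Then $\mathsf S_+=\mathsf W_+-(\mathsf T-\mathsf j)^*(\mathsf T+\mathsf j)$ is symmetric. For $v=v_++v_-\in E_+\oplus E_-$, put
\[
\mathsf Wv=\mathsf S_+v_++\eta^{-1}(\mathsf T-\mathsf j)^*v_-+\eta^{-1}(\mathsf T+\mathsf j)v_+-\eta^{-2}v_- .
\]
The skew part of $\mathsf W$ is $\eta^{-1}\mathsf J$, as required. With $Z=\eta^{-1}v_--(\mathsf T+\mathsf j)v_+$, equation \eqref{E4.4} gives
\begin{align*}
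\Lo v_+&=\mathsf W_+v_++\mathcal N(v_+)+\sum_i\Pi_i(v_+)_{\sigma_i}+(\mathsf T-\mathsf j)^*Z+O(\eta),\\
\Lo Z&=-\eta^{-2}Z+O(\eta^{-1}).
\end{align*}
Hence $Z=O(\eta)$, and $v_+$ is the required approximate solution.
\end{proof}

We come to the amplitude equations. Their set of frequencies,
\[
S=\{0,\pm2,\pm k_1,\dots,\pm k_{5q}\}\cup\{\pm1,\pm3,\dots,\pm(2K+1)\},
\]
does not depend on any of the data. Let $\Pi$ be the projection onto these frequencies. The class $\A_4$ consists of the systems
\begin{equation}\label{E4.5}
\Lo w=\Gamma w-\Pi(w^3)-R_0+\sum_{i=1}^3\Pi_iw_{\sigma_i},\qquad\out w=[w]_0,
\end{equation}
for real trigonometric polynomials $w$ with frequencies in $S$. Here $[\Gamma w]_k=\gamma_k[w]_k$, where $\gamma_{-k}=\bar\gamma_k$ and $\gamma_0=-R_1$.

The linear part of \eqref{E4.5} does not couple different frequencies, because it will be produced by a time-invariant feedback. We obtain the coupling from the cubic term. The frequency $1$ is given a large amplitude and excites a chain of small odd harmonics. Their products with the large mode act on $E$ as a prescribed multiplication operator.

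\begin{theorem}\label{T4.2}
The class $\A_4$ reproduces $\A_3$, and hence $\A_0$.
\end{theorem}

\begin{proof}
Let a bounded system \eqref{E4.4} with $\mathsf W=\mathsf S+\omega\mathsf J$ be given, together with $\delta$ and $r_0$ as in the continuation argument.

\emph{Step 1: The coefficients.} For $v\in E$ and $1\le j<l$, the coefficients of $v^2$ at the frequencies $k_l$, $2k_l$, $k_l+k_j$ and $k_l-k_j$ are $2v_0v_l$, $v_l^2$, $2v_lv_j$ and $2v_l\bar v_j$. Their real and imaginary parts, together with $v_0^2$ and the $|v_l|^2$, span all quadratic forms on $E$. Therefore
\[
\mathsf Sv=-6\Pi_E(\mu v)+\mathsf S_0v .
\]
Here $\mu$ is a real trigonometric polynomial with frequencies among $\pm4,\pm6,\dots,\pm2K$, and $\mathsf S_0$ multiplies each coordinate $v_l$, $l\ge0$, by a real number $\mathsf s_l$. Put $\epsilon_j=(-1)^j([\mu]_{2j}+[\mu]_{2j+2})$. With large parameters $L$ and $\Lambda$, we define
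\begin{align*}
&\gamma_1=3\Lambda^2-3L,\qquad\gamma_3=-\Lambda^4/L,\qquad\gamma_{2j+1}=3\Lambda^2(\delta_{jK}+\epsilon_j/L)\quad(2\le j\le K),\\
&\gamma_2=3\Lambda^2+\gamma',\qquad\gamma_{k_l}=6\Lambda^2+\mathsf s_l+\ii\omega ,
\end{align*}
where $\delta_{jK}$ is the Kronecker symbol. Let $\Gamma'$ be the part of $\Gamma$ on the even frequencies that does not contain $\Lambda$. We choose $\gamma'\in\R$ such that $\Pi_E(\Gamma'e_0+12Le_0\cos2\theta)=\mathsf s_0e_0$. Then
\begin{equation}\label{E4.6}
\Pi_E\big(\Gamma'v+12Lv\cos2\theta-6\mu v\big)=\mathsf Wv\qquad\forall v\in E .
\end{equation}
The number $L$ is fixed first, depending only on the given system and on $\delta$. Then $\Lambda\to\infty$, and $\delta'=\Lambda^{-2}$.

\emph{Step 2: Coordinates.} Let $w$ be a $\delta'$-solution, and let $\vartheta(t)$ be a continuous argument of $\int_\Omega[w]_1\,dx$. We replace $w(x,t,\theta)$ by $w(x,t,\theta-\vartheta(t))$. The output does not change. In \eqref{E4.5}, the term $\vartheta'\partial_\theta w$ is added on the left, and the delayed terms are rotated by $\vartheta(t-\sigma_i)-\vartheta(t)$. We write
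\begin{align*}
&[w]_1=P=\Lambda+\Lambda^{-1}(a+\ii\phi),\qquad[w]_3=-\Lambda^{-1}(L+\Lambda^{-2}\beta),\\
&[w]_{2j+1}=(-1)^j\Lambda^{-1}(L+c_j)\qquad(2\le j\le K),
\end{align*}
with $a,\phi$ real and $\beta,c_j$ complex. By the choice of $\vartheta$, the function $\phi(t)$ has mean zero. The part of $w$ with even frequencies is written as $v+\Lambda^{-2}z$, where $v\in E$ and $z$ lies in the orthogonal complement $\operatorname{span}\{1+\cos2\theta,\sin2\theta\}$.

For $t\le0$, we let $v$ be the given history and put $\vartheta=\phi=\beta=0$ and $z=0$. The histories of $a$ and $c=(c_2,\dots,c_K)$ are the bounded solutions of the linear equations \eqref{E4.7} and \eqref{E4.10} below without their error terms. These histories have the required tameness.

We use the continuation argument with the bounds
\[
\|v\|\le r_0+1,\qquad\|(a,c)\|\le r_1,\qquad\|\phi\|\le r_2,\qquad\|(\beta,z)\|\le r_3 ,
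\]
where $r_1,r_2,r_3$ will be chosen in this order, independently of $\Lambda$. Under these bounds, $\vartheta$ is well defined and Lipschitz. Constants in $O(\cdot)$ may depend on $L$ and on all $r_j$. We write $O_*(\cdot)$ if the constant is independent of $r_2$ and $r_3$ once $\Lambda$ is large enough.

\emph{Step 3: The equations in these coordinates.} Let $p=Pe^{\ii\theta}+\bar Pe^{-\ii\theta}$ and $\zeta=w-p$. Let $\zeta_o=O_*(\Lambda^{-1})$ be the part of $\zeta$ with odd frequencies. We expand $w^3=p^3+3p^2\zeta+3p\zeta^2+\zeta^3$. At the frequency $1$, this gives
\[
\Lo P+\ii\vartheta'P=\big(\gamma_1-3|P|^2-3[\zeta^2]_0\big)P-3\bar P^2[w]_3-3\bar P[\zeta^2]_2+O_*(\Lambda^{-1}).
\]
The factor in parentheses is real and equals $-3L-6a-3[v^2]_0+O(\Lambda^{-2})$. Moreover,
\begin{align*}
-\Lambda\bar P^2[w]_3&=\Lambda^2L+2L(a-\ii\phi)+\beta+O(\Lambda^{-2}),\\
[\zeta^2]_2&=[v^2]_2+2\Lambda^{-2}[vz]_2+O_*(\Lambda^{-2}),
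\end{align*}
where $[v^2]_2=-2v_0^2$ and $\im[vz]_2=v_0\im[z]_2$. We multiply the equation by $\Lambda$ and separate real and imaginary parts:
\begin{align}
\Lo a&=-3\Lambda^2\big(2a+[v^2]_0+[v^2]_2\big)+O(1),\label{E4.7}\\
\Lo\phi+(\Lambda^2+a)\vartheta'&=3(\im\beta-3L\phi)-6v_0(\im[z]_2+2v_0\phi)\notag\\
&\quad-3\big(2a+[v^2]_0+[v^2]_2\big)\phi+O_*(1).\label{E4.8}
\end{align}
Integration of \eqref{E4.8} over $\Omega$ shows that $\vartheta'=O(\Lambda^{-2})$. This has been used in \eqref{E4.7}, and it is used in the following equations.

Since $[w^3]_3=P^3+O_*(\Lambda)=\Lambda^3+3\ii\Lambda\phi+O_*(\Lambda)$, the frequency $3$ yields
\begin{equation}\label{E4.9}
\Lo\beta=\Lambda^4\big(3\ii\phi-\beta/L+O_*(1)\big).
\end{equation}
Put $\mathsf m=2\Lambda\zeta_o\cos\theta$ and $c_1=0$. Up to $O(\Lambda^{-2})$, we have
\[
[\mathsf m]_0=0,\qquad[\mathsf m]_2=-L,\qquad[\mathsf m]_{2j}=(-1)^j(c_j-c_{j-1})\quad(2\le j\le K),
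\]
and $[\mathsf m]_{2K+2}=(-1)^K(L+c_K)$. For $2\le j\le K$,
\[
[w^3]_{2j+1}=3\Lambda\big([\mathsf m+v^2]_{2j}+[\mathsf m+v^2]_{2j+2}\big)+O(\Lambda^{-1}).
\]
The term $\delta_{jK}$ in $\gamma_{2j+1}$ cancels the contribution of $[\mathsf m]_{2K+2}$. With the convention $c_{K+1}=c_K$, we arrive at
\begin{equation}\label{E4.10}
\begin{aligned}
\Lo c_j=3\Lambda^2\Big(&c_{j-1}-2c_j+c_{j+1}+\frac{\epsilon_j}{L}c_j\\
&+(-1)^j\big([\mu-v^2]_{2j}+[\mu-v^2]_{2j+2}\big)\Big)+O(1).
\end{aligned}
\end{equation}

Finally, we treat the even frequencies. We have
\[
3p^2=6(\Lambda^2+2a)(1+\cos2\theta)-12\phi\sin2\theta+O(\Lambda^{-2}).
\]
On these frequencies, the terms of order $\Lambda^2$ in $\Gamma-3\Pi p^2$ form an operator $-\Lambda^2\mathsf H$. A direct computation shows that $\mathsf H$ vanishes on $E$, and that it has the eigenvalues $9$ and $3$ on $1+\cos2\theta$ and $\sin2\theta$, respectively. Hence
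\begin{equation}\label{E4.11}
\begin{aligned}
\Lo(v+\Lambda^{-2}z)={}&-\mathsf Hz+\Gamma'v-R_0+\sum_i\Pi_iv_{\sigma_i}+O(\Lambda^{-2})\\
&-\Pi\Big(\big(12a(1+\cos2\theta)-12\phi\sin2\theta+6\mathsf m\big)v+v^3\Big).
\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{E4.12}
\Lo\im[z]_2=-3\Lambda^2\big(\im[z]_2+2v_0\phi+O_*(1)\big).
\end{equation}
By \eqref{E4.8} and the $E$-component of \eqref{E4.11}, $\Lo\phi$ and $\Lo v$ are $O(1)$. So $\phi$ and $v$ range over a tame family as $\Lambda\to\infty$.

\emph{Step 4: The variables $a$, $c$ and $v$.} The difference operator in \eqref{E4.10}, with $c_1=0$ and $c_{K+1}=c_K$, is negative definite. For large $L$, Lemma \ref{L2.1}(ii) therefore applies to \eqref{E4.7} and \eqref{E4.10}. It shows that, up to $o(1)$, the pair $(a,c)$ equals the unique zero of the terms of order $\Lambda^2$. This zero is bounded in terms of $r_0$, which fixes $r_1$.

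Without the terms $\epsilon_jc_j/L$, the zero would be given by $c_j-c_{j-1}=(-1)^j[\mu-v^2]_{2j}$, since $[\mu-v^2]_{2K+2}=0$. Consequently,
\begin{align*}
2a&=-[v^2]_0-[v^2]_2+o(1),\\
\mathsf m&=\mu-v^2+[v^2]_0+2([v^2]_2-L)\cos2\theta+\mathsf m'+\mathsf m'' .
\end{align*}
Here $\mathsf m'$ has the frequencies $\pm(2K+2)$, so that $\Pi(\mathsf m'v)=0$. The remainder satisfies $\|\mathsf m''\|\le C/L+o(1)$, with $C$ depending only on $\mu$ and $r_0$.

We insert these expressions into \eqref{E4.11} and apply $\Pi_E$. Using $\Pi_E(v\sin2\theta)=0$, the identity \eqref{E4.6} and the definition of $\mathcal N$, we obtain \eqref{E4.4} with a residual of size at most $C/L+o(1)$. Thus $v$ is a $\delta$-solution if first $L$ and then $\Lambda$ is large. Moreover, $[w]_0=v_0+O(\Lambda^{-2})$.

\emph{Step 5: The variables $\phi$, $\beta$ and $z$.} Lemma \ref{L2.1}(ii), applied to \eqref{E4.9} and \eqref{E4.12}, gives
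\[
\im\beta-3L\phi=O_*(1),\qquad\im[z]_2+2v_0\phi=O_*(1).
\]
Together with Step 4, this shows that the entire right-hand side of \eqref{E4.8} is $O_*(1)$. Integrating over $\Omega$, we get $\Lambda^2\vartheta'=O_*(1)$, and then $\Lo\phi=O_*(1)$. By Lemma \ref{L2.1}(i), $\|\phi\|$ is bounded independently of $r_2$ and $r_3$. We choose $r_2$ larger than this bound.

Finally, Lemma \ref{L2.1}(ii), applied to \eqref{E4.9} and to the $z$-component of \eqref{E4.11}, bounds $(\beta,z)$ independently of $r_3$ for large $\Lambda$. We choose $r_3$ larger than this bound. All bounds now hold strictly, and the continuation argument is complete.
\end{proof}

\section{Construction of the controller}\label{S5}

The leading part of the feedback has to select the frequencies in $S$ and damp all others, uniformly over the spectrum of the Laplacian. We put $J=4K+3$ and $\theta_1=2\pi/J$, so that the numbers $e^{-\ii k\theta_1}$, $k\in S$, are distinct.

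\begin{lemma}\label{L5.1}
There is an absolute constant $m_1$ such that, for every $\nu\ge1$, some function
\[
p(\lambda)=\lambda-\sum_{j=1}^{m_1}q_je^{-d_j\lambda},\qquad q_j\in\R,\quad d_j\ge0,
\]
has the following properties:
\begin{equation}\label{E5.1}
\begin{aligned}
&p(\ii k)=0\ \text{ and }\ p'(\ii k)=1/\nu\quad\text{for }k\in S,\\
&p(\lambda)\notin(-\infty,0]\quad\text{for all other $\lambda$ with }\re\lambda\ge0 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We begin with a perturbation argument. Let $p$ and $p_j$ be holomorphic in a half-plane $\re\lambda>-\beta$, $\beta>0$, and real on the real axis. Assume that $p$ satisfies \eqref{E5.1} for some $\nu>0$ and that $p_j\to p$ locally uniformly. Assume also that, with constants $c,C>0$ independent of $j$,
\begin{equation}\label{E5.2}
\operatorname{dist}\big(p_j(\lambda),(-\infty,0]\big)\ge c|\lambda|-C\qquad\text{for }\re\lambda\ge0 .
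\end{equation}
By Hermite interpolation, we add to $p_j$ a real polynomial in $e^{-\theta_1\lambda}$ of degree less than $2|S|$ such that the first line of \eqref{E5.1} holds. Its coefficients tend to zero. For large $j$, the corrected function $\tilde p_j$ also satisfies the second line. Indeed, $\tilde p_j(\lambda)/(\lambda-\ii k)$ has positive real part in a fixed disc about $\ii k$, which settles these discs. For large $|\lambda|$ we use \eqref{E5.2}, and on the remaining compact set we use uniform convergence.

We apply this argument twice. First let $\nu_0=1/(|S|+1)$ and
\[
\frac1{p(\lambda)}=\nu_0\Big(\frac1{\lambda+1}+\sum_{k\in S}\frac1{\lambda-\ii k}\Big).
\]
Away from its poles, the right-hand side has positive real part for $\re\lambda\ge0$. So $p$ satisfies \eqref{E5.1} with $\nu_0$, and its poles lie in $\re\lambda<0$. Since $p(\lambda)-\lambda$ is bounded at infinity, $\lambda-p(\lambda)$ is the Laplace transform of a real measure $\mu$ on $[0,\infty)$, consisting of an atom at zero and an exponentially decaying density. The functions
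\[
p_j(\lambda)=\lambda-\sum_{l=0}^{j^2}\mu\big([l/j,(l+1)/j)\big)\,e^{-l\lambda/j}
\]
meet the assumptions above. We fix one corrected function $p_*(\lambda)=\lambda-\hat\mu_*(\lambda)$ that satisfies \eqref{E5.1} with $\nu_0$. Here $\hat\mu_*$ is a finite exponential sum depending only on $S$.

Now let $\nu\ge1$ and $\eta=\nu_0/\nu\in(0,1)$. Then $\eta p_*$ satisfies \eqref{E5.1} with $\nu$, and it is the locally uniform limit of
\[
p_j(\lambda)=\lambda-(1-\eta)\,j\,(1-e^{-\lambda/j})-\eta\hat\mu_*(\lambda).
\]
Since $|j(1-e^{-\lambda/j})|\le|\lambda|$ for $\re\lambda\ge0$, condition \eqref{E5.2} holds with $c=\eta$. The number of exponentials in $\tilde p_j$ is bounded independently of $j$ and $\nu$.
\end{proof}

For $p$ as in Lemma \ref{L5.1} and $\zeta>0$, let $g_\zeta$ be the fundamental solution of
\[
g'(t)+\zeta g(t)=\sum_jq_jg(t-d_j),
\]
with $g_\zeta(0)=1$ and $g_\zeta=0$ for $t<0$. Its Laplace transform is $1/(p+\zeta)$. We compare it with
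\[
g_\zeta^0(t)=\nu\sum_{k\in S}e^{(\ii k-\nu\zeta)t}.
\]

\begin{lemma}\label{L5.2}
We have $\displaystyle\int_0^\infty\sup_{\zeta>0}\,\zeta^\alpha|g_\zeta(t)-g_\zeta^0(t)|\,dt<\infty$.
\end{lemma}

\begin{proof}
Put $\zeta_1=1+2\sum_j|q_j|$. For $0\le\zeta\le\zeta_1$, the zeros of $p+\zeta$ in $\re\lambda\ge-1$ lie in a fixed disc. Moreover, $1/(p+\zeta)-1/(\lambda+2)=O(|\lambda|^{-2})$ uniformly as $|\lambda|\to\infty$ in this half-plane. So we may shift the path in the Laplace inversion formula to the left.

By \eqref{E5.1}, the only zeros of $p$ in $\re\lambda\ge0$ are the simple zeros $\ii k$. Hence there are $\beta,\zeta_0>0$ such that, uniformly for $\zeta\le\zeta_0$,
\[
g_\zeta(t)=\sum_{k\in S}\frac{e^{\lambda_kt}}{p'(\lambda_k)}+O(e^{-\beta t}),\qquad\lambda_k=\ii k-\nu\zeta+O(\zeta^2).
\]
For small $\zeta_0$, this implies
\[
\zeta^\alpha|g_\zeta-g_\zeta^0|\le C\zeta^\alpha(\zeta+\zeta^2t)e^{-\nu\zeta t/2}+Ce^{-\beta t}\le C(1+t)^{-1-\alpha}.
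\]
For $\zeta_0\le\zeta\le\zeta_1$, the function $p+\zeta$ has no zeros in $\re\lambda\ge0$. By compactness, $g_\zeta$ decays exponentially, uniformly in this range.

For $\zeta\ge\zeta_1$, let $\bar g_\zeta$ be the fundamental solution with the coefficients $|q_j|$. Iterating the variation of constants formula shows that $|g_\zeta|\le\bar g_\zeta$, that $\bar g_\zeta$ decreases with $\zeta$, and that $\int_0^\infty\bar g_\zeta\,dt\le2/\zeta$. Summation over the ranges $2^l\zeta_1\le\zeta\le2^{l+1}\zeta_1$ gives a convergent series, because $\alpha<1$. For the same reason, $\sup_{\zeta\ge\zeta_0}\zeta^\alpha|g_\zeta^0|$ is integrable.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T5.3}
There is an absolute constant $m\in\mathbb N$ with the following property. Assume (A1)--(A3), and let $\varepsilon,r,b>0$. Then there exist a nonempty open set $\mathcal U\subset(0,b)^m\times\R^m$, numbers $\ell\in(0,b)$ and $\delta>0$, and a map $Y:\I\to C(\bar Q^-)$ such that the following holds.

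Let $u\in\mathcal U$, $U_0\in\I$, and $y_0\in C(\bar Q^-)$ with $\|y_0-Y(U_0)\|\le\delta$. Let $y$ be the solution of \eqref{E1.1} with history $y_0$. Then there is an $(\varepsilon,r)$-solution $U$ of \eqref{E1.2} with $U(0)=U_0$ and
\[
\|M_\ell y(t)-U_1(t)\|\le\varepsilon\qquad\forall t\ge0 .
\]
\end{theorem}

\begin{proof}
We may assume \eqref{E4.1}. Theorems \ref{T3.2} and \ref{T4.2} provide a system \eqref{E4.5} with histories $w^0$, a number $\nu\ge1$ with $\sigma_i/\nu<b$, and numbers $\delta_0,r_0>0$, with two properties. All $\delta_0$-solutions satisfy $|w(x,t,\theta)|\le r_0$. For each $\delta_0$-solution in $\Y(\infty)$, the function $[w]_0(\nu t)$ is within $\varepsilon/2$ of the first component of an $(\varepsilon,r)$-solution starting at $U_0$.

\emph{Step 1: Delays and weights.} Let $h>0$ be small, and put $\sigma_0=0$. Let $\pi_{0k}=\gamma_k+R_1$, and for $i=1,2,3$ let $\pi_{ik}\in\{0,1\}$ be the symbol of $\Pi_i$. By the discrete Fourier transform, there are real numbers $b_{il}$, bounded independently of $h$, such that
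\begin{equation}\label{E5.3}
\sum_{l=0}^{J-1}b_{il}\,e^{-\ii kl\theta_1}=\pi_{ik}\,e^{\ii k\sigma_i/(\nu h)},\qquad k\in S,\quad0\le i\le3 .
\end{equation}
With $p$ from Lemma \ref{L5.1}, we take the feedback
\begin{equation}\label{E5.4}
\frac1h\sum_{j=1}^{m_1}q_j\,y(t-hd_j)+(\mathcal Ky)(t),\qquad(\mathcal Ky)(t)=\sum_{i=0}^3\sum_{l=0}^{J-1}b_{il}\,y\Big(t-\frac{\sigma_i}\nu-hl\theta_1\Big).
\end{equation}
Its weights add up to zero, because $p(0)=0$ and $\pi_{i0}=0$. So it has the form \eqref{E1.1} with $m=m_1+4J$. In that form the terms with zero delay vanish, and we replace them by terms with positive delay and zero weight. For small $h$, this defines $\bar u\in(0,b)^m\times\R^m$. We put $\ell=2\pi h$.

\emph{Step 2: The history.} Consider \eqref{E1.1} with $u=\bar u$ and an additional residual $e$, where $\|e\|\le h$. For $t>0$, it reads
\begin{equation}\label{E5.5}
\partial_ty+(1-\Delta)y-\frac1h\sum_jq_j\,y(t-hd_j)=f,\qquad f=y-R(y)+\mathcal Ky+e .
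\end{equation}
For $t\le0$, we define
\[
f(t)=\mathsf F(t,t/h),\qquad\mathsf F(t,\theta)=(\Lo w^0+w^0)(\nu t,\theta).
\]
Using the spectral calculus, we define the history $Y(U_0)$ on $(-\infty,0]$ by
\begin{equation}\label{E5.6}
y(t)=\int_0^\infty g_{h(1-\Delta)}(s/h)\,f(t-s)\,ds .
\end{equation}
By \eqref{E2.2} and Lemma \ref{L5.2}, the integral converges in $\CO$. Expansion in eigenfunctions shows that its value solves the linear equation in \eqref{E5.5}. By uniqueness, \eqref{E5.6} remains valid for $t>0$ for the solution with this history.

\emph{Step 3: Averaging.} We work on an interval $(-\infty,T]$ on which $\|y\|\le r_0+1$. There $f$ is bounded independently of $h$. For $T=0$, this bound on $f$ needs no assumption on $y$. Define $A(t,\theta)=\sum_{k\in S}A_k(t)e^{\ii k\theta}$ by
\[
A_k=\mathcal G\big(e^{-\ii kt/h}f\big),\qquad(\mathcal Gv)(t)=\nu\int_0^\infty e^{-\nu s}H_{\nu s}v(t-s)\,ds .
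\]
By Lemma \ref{L2.1}(i), the $A_k$ range over a tame family as $h\to0$. If $g$ is replaced by $g^0$ in \eqref{E5.6}, the result is $A(t,t/h)$. Hence \eqref{E2.2} and Lemma \ref{L5.2} give
\begin{equation}\label{E5.7}
\|y(t)-A(t,t/h)\|\le Ch^{1-\alpha}.
\end{equation}
For $t>0$, put
\[
\mathsf F(t)=A(t)+\Gamma A(t)-A(t)^3-R_0+\sum_{i=1}^3\Pi_iA(t-\sigma_i/\nu).
\]
By \eqref{E5.3}, \eqref{E5.7} and tameness, $f(t)=\mathsf F(t,t/h)+e'(t)$, where $\|e'\|=o(1)$ and $e'=0$ for $t\le0$. We define $w$ by
\[
[w]_k(\nu t)=\mathcal G\big([\mathsf F]_k+e^{-\ii kt/h}e'\big)(t),\qquad k\in S .
\]
Then $w=w^0$ for $t\le0$, and $(\Lo w+w)(\nu t)=\Pi\mathsf F(t)+o(1)$.

The difference $A_k(t)-[w]_k(\nu t)$ is a finite sum of terms $\mathcal G(e^{\ii jt/h}[\mathsf F]_{k+j})$ with $j\ne0$. Shifting the integration variable by $\pi h/|j|$ reverses the sign of the exponential. The kernel of $\mathcal G$ is integrable in operator norm, and $\mathsf F$ is tame on each side of $t=0$. Averaging the shifted and unshifted integrals therefore shows that these terms are uniformly $o(1)$.

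Thus $w(\nu t)=A(t)+o(1)$, and $w$ is a $\delta_0$-solution of \eqref{E4.5} for small $h$. By \eqref{E5.7}, $\|y\|\le r_0+o(1)$. So the bound $r_0+1$ is never attained, and the estimates hold for as long as $\|e\|\le h$. Averaging \eqref{E5.7} over one period, we obtain
\[
M_\ell y(t)=A_0(t)+o(1)=[w]_0(\nu t)+o(1).
\]
We fix $h$ so small that $\ell<b$, $\|y\|\le r_0+\frac12$, and the last error is at most $\varepsilon/4$.

\emph{Step 4: Perturbations.} Let $u$ be close to $\bar u$, let $\|y_0-Y(U_0)\|\le\delta$, and let $y$ be the associated solution. Put $\psi=y_0-Y(U_0)$ on $[-b,0]$ and $\psi(t)=H_t\psi(0)$ for $t>0$. Then $\|\psi\|\le\delta$, and $\tilde y=y-\psi$ continues the history $Y(U_0)$.

As long as $\|\tilde y\|\le r_0+1$, the functions $\Lo\tilde y$ are uniformly bounded, so the $\tilde y$ form a tame family. Hence $\tilde y$ solves the equation with the control $\bar u$ up to a residual that tends to zero with $|u-\bar u|+\delta$. We choose the neighborhood $\mathcal U$ of $\bar u$ and $\delta\le\varepsilon/4$ such that this residual is at most $h$. By Step 3, $\|\tilde y\|\le r_0+\frac12$, and so Step 3 applies to $\tilde y$ for all times. Since $\|M_\ell y-M_\ell\tilde y\|\le\varepsilon/4$, the theorem follows.
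\end{proof}

\begin{remark}\label{R1}
No trajectory of \eqref{E1.2} is stored in the history. The histories in Theorem \ref{T3.2} and Lemma \ref{L4.1} are affine in $U_0$, those in Theorem \ref{T4.2} are quadratic, and \eqref{E5.6} is linear. Thus $Y$ is a polynomial map of degree at most two. The evolution is carried out by the delay equation itself.
\end{remark}

\begin{remark}\label{R2}
The theorem is false with $y$ in place of $M_\ell y$, even if $m$ may depend on the data. Let $c\in\R$ satisfy $R(c)\ne0$, and take $n=1$, $F(U)=c-U$, $U_0=c$ and $r>|c|+1$. For small $\varepsilon$, we would have $\|y(t)-c\|\le2\varepsilon$ for all $t\ge0$. Integrate \eqref{E1.1} over $\Omega\times(0,T)$. The time derivative and the feedback give contributions that remain bounded as $T\to\infty$, whereas the integral of $R(y)$ grows linearly. This is a contradiction.
\end{remark}

\begin{remark}\label{R3}
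We have made no attempt to keep $m$ small, and we do not know the least admissible value. The sizes of the weights, of $\mathcal U$ and of $\delta$ depend on all the data.
\end{remark}

\section{Examples}\label{S6}

We finish with three consequences of Theorem \ref{T5.3}. In all of them, (A1) and (A2) are assumed, $m$ is the same constant, and the histories are the prepared ones.

\begin{example}[Trajectories and attractors]\label{Ex1}
Assume (A3), with $F$ locally Lipschitz. Suppose that the solutions of \eqref{E1.2} starting in $\I$ exist on $[0,T]$. For large $r$ and small $\varepsilon$, Gronwall's inequality shows that $(\varepsilon,r)$-solutions are uniformly close to them. So one controller makes $M_\ell y$ approximate the first components of all these exact solutions on $\bar\Omega\times[0,T]$.

Next, let $\mathcal A\subset\CO^n$ and $\varrho>0$. Suppose that the solutions starting in $\I$ or in the $\varrho$-neighborhood of $\mathcal A$ are uniformly bounded and converge uniformly to $\mathcal A$. Given $\varepsilon'\in(0,\varrho)$, choose $T$ such that they are within $\varepsilon'/2$ of $\mathcal A$ for $t\ge T$. Then choose $r$ and $\varepsilon$ such that $(\varepsilon,r)$-solutions with these initial values stay within $\varepsilon'/2$ of the exact ones for the time $2T$. Restarting at the multiples of $T$, we get $\operatorname{dist}(U(t),\mathcal A)\le\varepsilon'$ for all $t\ge T$. Hence $M_\ell y(t)$ stays near the first components of $\mathcal A$ for all $t\ge T$. On every interval $[jT,(j+2)T]$, it follows the first component of an exact solution.
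\end{example}

\begin{example}[A Turing pattern]\label{Ex2}
On $\Omega=(0,\pi)$, consider
\[
\partial_tW=\begin{pmatrix}1&0\\0&4\end{pmatrix}\partial_x^2W+\begin{pmatrix}3&-4\\4&-4\end{pmatrix}W+\eta\Big(1-\frac43W_1^2\Big)W .
\]
For $\eta=0$, the matrix of the mode $\cos kx$ has negative trace and determinant $4(k^2-1)^2$. So zero is a simple eigenvalue with eigenfunction $W^*=(1,\frac12)\cos x$, and the rest of the spectrum is stable. At $W=aW^*$, the spectral projection of the last term onto $W^*$ is $\eta(a-a^3)W^*$. For small $\eta>0$, the Lyapunov--Schmidt reduction gives a steady state $W^*+O(\eta)$ with leading eigenvalue $-2\eta+O(\eta^2)$. It is exponentially stable. By Example \ref{Ex1}, the averaged state of the scalar equation \eqref{E1.1} can be kept arbitrarily close to $\cos x$ for all times.
\end{example}

\begin{example}[Periodic targets with a shift]\label{Ex3}
Let $\Omega$ be an interval, and let $y_Q$ be continuous on $\bar\Omega\times\R$ with period $2\pi/\omega$ in time. We write the construction for $\Omega=(0,\pi)$; for other intervals, the diffusion matrix in Example \ref{Ex2} is rescaled. There is a continuous function $\Upsilon$ on $\R\times\mathbb C$ with $y_Q(x,t)=\Upsilon(\cos x,e^{\ii\omega t})$. We add to the system of Example \ref{Ex2} the equations
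\[
\Lo Z=(1+\ii\omega-|Z|^2)Z,\qquad\Lo U_1=\lambda\big(\Upsilon(W_1,Z)-U_1\big).
\]
We start at the steady state for $W$, with $Z=1$ and $U_1=y_Q(\cdot,0)$.

For small $\eta$ and small residuals, $W_1$ stays close to $\cos x$. By Step 2 of the proof of Lemma \ref{L3.1}, $Z$ stays close to $e^{\ii\omega\varphi(t)}$, where $\varphi'$ is close to $1$. For large $\lambda$, the argument of Lemma \ref{L2.1}(ii) then shows that $U_1$ stays close to $y_Q(x,\varphi(t))$. Hence, for every $\varepsilon'>0$, there are $m$ delays and weights and an open set of histories whose states satisfy
\[
\sup_{x\in\Omega,\ t\ge0}\big|M_\ell y(x,t)-y_Q(x,t-\varsigma(t))\big|\le\varepsilon',\qquad\varsigma(0)=0,\quad|\varsigma'|\le\varepsilon' .
\]
The slowly varying shift $\varsigma$ depends on the solution. It corresponds to the constant shift in the objective functionals of \cite{NST,CMT19}. In particular, this applies to the data of \cite[Sect.~4]{CMT19}, namely $\Omega=(-20,20)$, $R(y)=y(y-0.25)(y-1)$ and $y_Q(x,t)=3\sin\big(t-\cos(\frac\pi{20}(x+20))\big)$.
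\end{example}

\end{document}
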